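\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{prp}{Proposition}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\rkp}{\operatorname{rk}_+}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\fctp}{\textrm{(FCTP)}}

\title{The size of fixed-charge transportation formulations on trees and graphs of bounded treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact LP formulations of the fixed-charge transportation problem on a graph with $n$ nodes and integer capacities at most $B$. For trees, Angulo and Van Vyve gave an extended formulation of size $O(nB^2)$. We reduce this to $O(nB^2/\log B)$, and we give formulations of size $O(nB^{\omega_k})$ for graphs of any fixed treewidth $k$, where $\omega_k=2k$ for $k\leq 3$ and $\omega_k=2k+1$ for $k\geq 4$. We also prove that all these exponents are optimal: for every $k$ and $\varepsilon>0$, some bipartite instances admit no extended formulation of size less than $nB^{\omega_k-\varepsilon}$. In particular, an essentially quadratic dependence on the capacities is unavoidable on trees.
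\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a graph with $n$ nodes, and let $B\geq 2$ be an integer. Each node $v$ has a capacity $b_v\in\{0,\ldots,B\}$, and for an edge $e=uv$ we put $a_e:=\min\{b_u,b_v\}$. Given variable costs $p$ and fixed costs $q$, the fixed-charge transportation problem is
\begin{eqnarray}
\nonumber \fctp&\min& p^\top x+q^\top y\\
\label{cap}&\textrm{s.t.}& \sum_{e\ni v}x_e\leq b_v\quad v\in V\\
\label{ub}&& 0\leq x_e\leq a_ey_e\quad e\in E\\
\label{bin}&& y_e\in\{0,1\}\quad e\in E.
\end{eqnarray}
In the classical case $G$ is bipartite, with suppliers on one side and customers on the other. We write $S$ for the set of solutions of (\ref{cap})--(\ref{bin}). If $(x,y)$ is a vertex of $\conv(S)$, then $x$ is a vertex of the fractional $b$-matching polytope of the edges with $y_e=1$. Hence $x$ is half-integral, and it is integral if $G$ is bipartite \cite{schrijver}.

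An extended formulation of a polytope $P$ is a linear system whose solution set has $P$ as an affine image. Its size is its number of inequalities, and the smallest possible size is the extension complexity $\xc(P)$. This number does not increase when we pass to a face or to an affine image. We ask how $\xc(\conv(S))$ grows with $B$.

Van Vyve \cite{vanvyve} describes $\conv(S)$ when $G$ is a path. For trees, Angulo and Van Vyve \cite{angulo} show that expanding the flows in unary and convexifying each node separately gives an exact formulation. It has size $O(nB^2)$, and they point to the quadratic growth in $B$ as the obstacle to using it. For treewidth $k$, a bound of the form $nB^{O(k)}$ is within reach of standard decomposition methods, such as those of Cunningham and Geelen \cite{cunningham} for integer programs and of Kolman and Kouteck\'y \cite{kolman} for constraint satisfaction. Bienstock and Mu\~noz \cite{bienstock} give formulations for fixed-charge flows on such graphs when small constraint violations are allowed, and Chen, Li and Liang \cite{chen} study approximation algorithms on general bipartite graphs.

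As for lower bounds, a knapsack polytope is a projection of a face of $\conv(S)$ for a star. The bound of Pokutta and Van Vyve \cite{pokutta}, recently strengthened in \cite{bounded}, therefore excludes formulations of size polynomial in $n$. However, stars have formulations of size $O(nB)$ (see Section~\ref{trees}), so they cannot explain a superlinear dependence on $B$. The treewidth-based bounds of \cite{aboulker,faenza} concern 0/1 polytopes and are tight up to a constant factor in the exponent. Fomin et al.\ \cite{fomin} prove conditional lower bounds on the running time of pseudo-polynomial algorithms for integer programs of bounded path-width.

We determine the exponent of $B$ for every fixed treewidth $k\geq 1$. It is
$$\omega_k:=\begin{cases}2k& k\leq 3\\ 2k+1& k\geq 4,\end{cases}$$
which gives the sequence $2,4,6,9,11,13,\ldots$ In Section~\ref{lower} we construct, for every $\varepsilon>0$, every large $B$ and every $n\geq B^\varepsilon$, a bipartite instance of treewidth at most $k$ with
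$$\xc(\conv(S))\geq nB^{\omega_k-\varepsilon}$$
(Proposition~\ref{mainlower}). For $k=1$ the instance is a tree. In Section~\ref{upper} we give a formulation of size $O(nB^{\omega_k})$ for every graph of treewidth at most $k$, bipartite or not (Proposition~\ref{mainupper}), and one of size $O(nB^2/\log B)$ for every tree (Proposition~\ref{maintree}). Thus the size bound of \cite{angulo} is improved on trees and extended to every treewidth, in each case with the best possible exponent. The results are asymptotic, and we make no claim about computational performance.

The costs play no further role, so we reuse the letters $p$ and $q$. We write $[\,\cdot\,]$ for the 0/1 indicator of a condition.

\section{Complexity Results}\label{lower}

The lower bound has three steps. We first bound the extension complexity of the unary expansion of a linear code. We then exhibit a suitable code on ternary trees. Finally, we obtain its unary expansion from a face of $\conv(S)$.

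\subsection{Unary expansions of codes}

Let $q$ be a prime, let $\F$ be the field with $q$ elements, and let $C$ be a subspace of $\F^I$ for a finite set $I$. Let $C^m$ be the set of $I\times m$ matrices whose columns lie in $C$. The $i$-th row of $c\in C^m$ is $c_i\in\F^m$. We consider the polytope
$$P_m(C):=\conv\left\{\big([c_i=a]\big)_{i\in I,\ a\in\F^m}:\ c\in C^m\right\}.$$
By analogy with the brambles of Seymour and Thomas \cite{seymour}, we call a set $\mathcal D\subseteq C\setminus\{0\}$ a \emph{bramble of order $w$} if
\begin{itemize}
\item[(B1)] the supports of any two members of $\mathcal D$ intersect;
\item[(B2)] for each $\delta\in\mathcal D$, the only vectors $\xi\in C$ with $\xi_i\in\{0,\delta_i\}$ for all $i$ are $0$ and $\delta$;
\item[(B3)] every subspace of $C$ of codimension less than $w$ contains a member of $\mathcal D$.
\end{itemize}

The nonnegative rank $\rkp(M)$ of a matrix $M$ is the least number of nonnegative rank-one matrices with sum $M$. We use the following theorem of Yannakakis \cite{yannakakis}: if $M$ lists the slacks of some valid inequalities for $P$ at some points of $P$, then $\rkp(M)\leq\xc(P)+1$.

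The next proof borrows several ideas. Slacks that are squares of affine functions come from \cite{fiorini}, and the weighting argument is the hyperplane separation bound (see \cite{rothvoss}). The partition into spread sets adapts the density-restoring partition of \cite{goos}, and the treatment of large Fourier coefficients is in the spirit of \cite{chan}.

\begin{prp}\label{code}
Fix $q$, $C$ and $w\geq 2$, and suppose that $C$ has a bramble of order $w$. For all large $m$ and all $t\geq 1$, the Cartesian product of $t$ copies of $P_m(C)$ has extension complexity $\Omega(t\,q^{m(w-1)})$.
\end{prp}

\begin{proof}
Put $N:=q^m$, $Q:=|C|$, $T:=N^{1/w}$ and $r:=w^2$. Implied constants do not depend on $m$ or $t$.

\emph{Step 1: valid inequalities.} Let $\delta^1,\ldots,\delta^D$ be a list in which each member of the bramble $\mathcal D$ occurs $qQ^r$ times. For all $s,s'\in\{1,\ldots,D\}$, use (B1) to choose an index $i(s,s')$ in the supports of both $\delta^s$ and $\delta^{s'}$. For $\gamma\in C^D$, call row $i$ irregular if $\gamma_{is}\notin\{0,\delta^s_i\}$ for some $s$, and define
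\begin{align*}
F(\gamma):={}&q^2-2q\sum_s[\gamma_{i(s,s),s}\neq 0]+\sum_{s,s'}[\gamma_{i(s,s'),s}\neq 0]\,[\gamma_{i(s,s'),s'}\neq 0]\\
&+2qD\sum_{i\in I}[\textrm{row $i$ is irregular}].
\end{align*}
If some row is irregular, then $F(\gamma)\geq q^2$. Otherwise, by (B2), column $s$ of $\gamma$ is $0$ or $\delta^s$ for every $s$, and $F(\gamma)=(j-q)^2$, where $j$ is the number of nonzero columns. Thus $F\geq 0$ and $F(0)=q^2$. For $\delta\in\mathcal D$, call $h\in\{0,1\}^D$ a \emph{$\delta$-vector} if it has exactly $q$ ones, all in positions $s$ with $\delta^s=\delta$. Then
\begin{equation}\label{zeros}
F(\delta h^\top)=0\quad\textrm{for every $\delta\in\mathcal D$ and every $\delta$-vector $h$.}
\end{equation}

Fix $\zeta\in C^D$ with $F(\zeta)=0$ and let
$$M(A,c):=F(cA+\zeta)\qquad A\in\F^{m\times D},\ c\in C^m.$$
Each term of $F$ depends on at most one row of its argument, and row $i$ of $cA+\zeta$ depends on $c$ only through $c_i$. Hence $M(A,\cdot)$ is the slack of a valid linear inequality for $P_m(C)$. Moreover, $M(A,0)=0$ for all $A$.

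Apply these inequalities to each factor of the product, and evaluate them at the points given by an arbitrary $c$ in one factor and $c=0$ in all others. The resulting matrix is block diagonal with $t$ blocks equal to $M$, so its nonnegative rank is $t\rkp(M)$. It remains to show that $\rkp(M)=\Omega(N^{w-1})$.

\emph{Step 2: weights.} Let $A$ and $c$ be independent and uniform, and define
$$\eta:=\frac{1}{8Q^D\max F},\qquad \Gamma(A,c):=[cA+\zeta=0]-2\eta.$$
For $m>D$, the matrix $A$ has rank $D$ with probability at least $1/2$, and for such $A$ the matrix $cA$ is uniform on $C^D$. Therefore
\begin{equation}\label{total}
\Ex[\Gamma M]\geq \tfrac12Q^{-D}-2\eta\max F=\tfrac14Q^{-D}.
\end{equation}
We will prove that every rectangle $\mathcal A\times R$ on which $M$ is positive satisfies
\begin{equation}\label{rect}
\Ex[\Gamma\,\mathbf 1_{\mathcal A\times R}]\leq O(N^{1-w}).
\end{equation}
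This suffices. Indeed, a term in a nonnegative rank-one decomposition of $M$ has the form $\kappa uv^\top$, where $0<\kappa\leq\max F$ and the entries of $u$ and $v$ lie in $[0,1]$. The matrix $uv^\top$ is the average, over $\theta,\theta'\in[0,1]$, of the indicators of the rectangles $\{u>\theta\}\times\{v>\theta'\}$, and $M$ is positive on each of them. So each term contributes at most $O(N^{1-w})$ to the left-hand side of (\ref{total}).

\emph{Step 3: spread sets.} Let $C^*$ be the dual space of $C$. For $\phi\in C^*$ and $c\in C^m$, let $\phi(c)\in\F^m$ be obtained by applying $\phi$ to each column. A nonempty set $R'\subseteq C^m$ is \emph{spread} if there is a subspace $W\subseteq C^*$ with $\dim W<w$ such that every $\phi\in W$ is constant on $R'$, while every $\phi\notin W$ takes each value on at most $|R'|/T$ elements of $R'$.

We claim that every $R\subseteq C^m$ with $|R|>N^{1-w}|C^m|$ contains a spread set. Consider pairs $(W,R')$ such that $\dim W\leq w$, all forms in $W$ are constant on $R'\subseteq R$, and $|R'|\geq|R|\,T^{-\dim W}$. The pair $(\{0\},R)$ qualifies. Choose a pair with $\dim W$ maximum. If $\dim W=w$, then $|R|/N\leq|R'|\leq N^{-w}|C^m|$, a contradiction. So $\dim W<w$, and $R'$ is spread by maximality.

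Removing spread sets repeatedly, we partition any $R$ into spread sets and a remainder of density at most $N^{1-w}$. The remainder contributes at most $N^{1-w}$ to (\ref{rect}).

For a spread set $R'$, let $\mu_A$ be the distribution of $cA+\zeta$ when $c$ is uniform on $R'$. We show next that all but a fraction $O(T^{-r})$ of the matrices $A$ have the following property:
\begin{equation}\label{good}
\textrm{if $M(A,\cdot)$ is positive on $R'$, then $\mu_A(0)\leq 2\eta$.}
\end{equation}
The average of $\Gamma(A,\cdot)$ over $R'$ is $\mu_A(0)-2\eta$. Hence $R'$ contributes at most $O(T^{-r})|R'|/|C^m|$ to (\ref{rect}). As $T^{-r}=N^{-w}$, summing over the spread sets gives (\ref{rect}).

\emph{Step 4: proof of (\ref{good}).} Fix $R'$ and its subspace $W$, and let $\chi$ be a nontrivial additive character of $\F$. For $\Phi=(\phi_1,\ldots,\phi_D)\in(C^*)^D$, put $\Phi(\gamma):=\sum_s\phi_s(\gamma^s)$, where $\gamma^s$ is column $s$ of $\gamma\in C^D$. Let
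$$\hat\mu_A(\Phi):=\frac1{|R'|}\sum_{c\in R'}\chi\big(\Phi(cA+\zeta)\big),$$
and call $\Phi$ \emph{large for $A$} if $|\hat\mu_A(\Phi)|>\eta$. For $h\in\F^D$ put $\Phi_h:=\sum_sh_s\phi_s$, so that $\Phi(\xi h^\top)=\Phi_h(\xi)$ for $\xi\in C$. The subspace
$$J(\Phi):=\{h\in\F^D:\ \Phi_h\in W\}$$
is the kernel of a linear map to $C^*/W$, so it has index at most $Q$ in $\F^D$.

Replacing $A$ by $A+ah^\top$, where $a\in\F^m$, adds $\Phi_h(c)\cdot a$ to $\Phi(cA+\zeta)$. If $h\in J(\Phi)$, this term is constant on $R'$, and $|\hat\mu_A(\Phi)|$ does not change. If $h\notin J(\Phi)$, then expanding the square and averaging over $a$ gives
$$\Ex_a\,|\hat\mu_{A+ah^\top}(\Phi)|^2\leq\Pr_{c,c'\in R'}\big(\Phi_h(c)=\Phi_h(c')\big)\leq 1/T.$$
In that case $\Phi$ is large for $A+ah^\top$ with probability at most $1/(\eta^2T)$ over $a$.

Call $\Phi^1,\ldots,\Phi^r$ a chain if the subspaces $J_0:=\F^D$ and $J_j:=J_{j-1}\cap J(\Phi^j)$ decrease strictly. Fix a chain and take $h\in J_{j-1}\setminus J_j$. Adding $ah^\top$ with $a$ uniform preserves the distribution of $A$ and does not affect whether $\Phi^1,\ldots,\Phi^{j-1}$ are large. By induction on $j$, the probability that $\Phi^1,\ldots,\Phi^j$ are all large is therefore at most $(\eta^2T)^{-j}$. There are at most $Q^{Dr}$ chains. So, except for a fraction $O(T^{-r})$ of the matrices $A$, no chain consists only of large elements.

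Fix such an $A$. Let $J$ be the intersection of the spaces $J(\Phi)$ over all large $\Phi$. Choosing large elements greedily shows that $J$ is an intersection of fewer than $r$ of these spaces, so its index is at most $Q^r$. By (B3), there is $\delta\in\mathcal D$ on which all forms in $W$ vanish. Among the $qQ^r$ unit vectors of $\F^D$ at positions $s$ with $\delta^s=\delta$, some $q$ lie in one coset of $J$. Their sum $h$ is a $\delta$-vector, and $h\in J$ because $\F$ has characteristic $q$. Thus $\Phi(\delta h^\top)=\Phi_h(\delta)=0$ for every large $\Phi$. By Fourier inversion,
$$\mu_A(0)-\mu_A(\delta h^\top)=Q^{-D}\sum_{\Phi}\hat\mu_A(\Phi)\Big(1-\chi\big(-\Phi(\delta h^\top)\big)\Big)\leq 2\eta,$$
since the terms with $\Phi$ large vanish. If $M(A,\cdot)$ is positive on $R'$, then $\mu_A(\delta h^\top)=0$ by (\ref{zeros}), and (\ref{good}) follows.
\end{proof}

\subsection{A code on ternary trees}

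It is well known that a large complete ternary tree cannot be cut into equal halves by removing a few nodes. We use this to build a code in which every cheap balanced partition has at least three substantial parts.

Fix $k\geq 1$ and an integer $\ell\geq 1$. Put $(g,\rho):=(1,k)$ if $k\leq 3$ and $(g,\rho):=(5,k+1)$ if $k\geq 4$. Let
$$K:=(\omega_k+\rho)\ell=\begin{cases}3k\ell& k\leq 3\\ (3k+2)\ell& k\geq 4.\end{cases}$$
Take $g$ disjoint complete ternary trees of height $K^2$, with the leaves at height $0$. Let $I$ be the set of their nodes and $\Lambda$ the set of their leaves. Note that $|\Lambda|$ is odd. We write $\Lambda_i$ for the set of leaves in the subtree rooted at $i$. Choose a prime $q>\max\{2^{|I|},|\Lambda|^\ell\}$ and distinct elements $\theta_\lambda\in\F$ for $\lambda\in\Lambda$.

We define a matrix $H$ over $\F$ with one column per leaf. Its rows form $\rho$ \emph{bands} of $\ell$ rows each. Every tree \emph{uses} $k$ bands: if $k\leq 3$ the only tree uses all of them, and if $k\geq 4$ tree $j$ uses all but band $j$. Column $\lambda$ equals $(1,\theta_\lambda,\ldots,\theta_\lambda^{k\ell-1})$ on the bands used by the tree of $\lambda$, and is zero elsewhere. Thus any $k\ell$ columns from one tree span the coordinate subspace of the bands used by that tree. Let
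$$C:=\Big\{\xi\in\F^I:\ \xi_i=\sum_{\lambda\in\Lambda_i}\xi_\lambda\ \textrm{ for all } i\in I,\quad H(\xi_\lambda)_{\lambda\in\Lambda}=0\Big\}.$$
For $Y\subseteq I$, let $C_Y$ be the subspace of vectors of $C$ supported in $Y$. We call $Y$ \emph{light} if it contains fewer than half of the leaves.

\begin{prp}\label{partition}
Every partition $\mathcal P$ of $I$ into light sets satisfies
$$\sum_{Y\in\mathcal P}\dim C_Y\leq\dim C-\omega_k\ell.$$
\end{prp}

\begin{proof}
Let $d(Y):=|Y\cap\Lambda|-\dim C_Y$. Since $\dim C\geq|\Lambda|-\rho\ell$, it is enough to show that $\sum_{Y\in\mathcal P}d(Y)\geq K$. A vector of $C_Y$ is determined by its entries on $Y\cap\Lambda$, and we obtain two bounds on $d(Y)$ by counting independent equations on these entries.

First, $d(Y)$ is at least the rank of the columns of $H$ indexed by $Y\cap\Lambda$.

Second, let $X_Y$ be the set of nodes that are the lowest ancestor outside $Y$ of some leaf in $Y$. Each $i\in X_Y$ gives an equation $\sum_{\lambda\in\Lambda_i\cap Y}\xi_\lambda=0$. A leaf witnessing $i\in X_Y$ occurs in the equation of $i$, and otherwise only in equations of ancestors of $i$. These equations are therefore independent, and $d(Y)\geq|X_Y|$.

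By the second bound, we may assume that $X:=\bigcup_YX_Y$ has fewer than $K$ nodes. Then there is $h\in\{0,K,\ldots,K^2-K\}$ such that $X$ has no node at heights $h+1,\ldots,h+K$. Call the subtrees rooted at height $h+K$ \emph{blocks}. Their number $\beta$ is odd, and each has $Z:=3^{h+K}$ leaves. A leaf is \emph{exceptional} if it lies below a node of $X$ of height at most $h$. In total there are fewer than $K3^h\leq Z/2$ exceptional leaves.

Say that $Y\in\mathcal P$ \emph{owns} a block if it contains the root of the block. The path from a nonexceptional leaf to the root of its block avoids $X$, so it lies within one part of $\mathcal P$. Hence the owner of a block contains all nonexceptional leaves of the block, of which there are more than $Z/2\geq k\ell$. A part owning at least $(\beta+1)/2$ blocks would contain more than $(\beta+1)Z/2-Z/2=|\Lambda|/2$ leaves. So each part owns fewer than half of the blocks, and there are at least three owners.

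By the first bound, every owner has $d(Y)\geq k\ell$. This settles the case $k\leq 3$. Let $k\geq 4$. If there are at least four owners, they contribute at least $4k\ell\geq K$. If there are exactly three, then at most one of them owns blocks in a single tree only, because otherwise the remaining owner would have at least $3/5$ of the blocks. A part owning blocks in two trees has $d(Y)\geq(k+1)\ell$, since two trees together use all bands. The three owners thus contribute at least $2(k+1)\ell+k\ell=K$.
\end{proof}

\begin{prp}\label{bramble}
The code $C$ has a bramble of order $\omega_k\ell$.
\end{prp}

\begin{proof}
Let $\mathcal D$ be the set of all $\delta\in C$ that satisfy the condition in (B2) and whose support is not light. Since $|\Lambda|$ is odd, (B1) holds. We prove the following claim by induction on $|X|$: if $X\subseteq I$ is nonempty and $C'$ is a subspace of $C_X$ disjoint from $\mathcal D$, then $X$ has a partition $\mathcal P$ into light sets with $\dim C'\leq\sum_{Y\in\mathcal P}\dim C_Y$. The case $X=I$ and Proposition~\ref{partition} then give (B3).

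If $X$ is light, take $\mathcal P=\{X\}$. Otherwise, every $\xi\in C'$ lies in $C_Y+C_{X\setminus Y}$ for some nonempty proper subset $Y$ of $X$. Indeed, if $\xi_i=0$ for some $i\in X$, we take $Y=\{i\}$. If not, $\xi$ has support $X$, so it fails the condition in (B2), and we take for $Y$ the support of a vector witnessing this failure.

There are fewer than $q$ sets $Y$, and a proper subspace of $C'$ has at most $|C'|/q$ elements. Hence $C'\subseteq C_Y+C_{X\setminus Y}$ for a single $Y$. One of $Y$ and $X\setminus Y$ is light, say $Y$. Restriction to $Y$ maps $C'$ into $C_Y$ with kernel $C'\cap C_{X\setminus Y}$. Applying the induction hypothesis to this kernel and adding the part $Y$ proves the claim.
\end{proof}

\subsection{Transportation instances}

We describe our instances in terms of directed flows. A \emph{switched network} is a digraph in which each arc $e$ has a positive integer bound $u_e$, some arcs are designated as \emph{switches}, and each node either is \emph{free} or has an integer \emph{balance}. A \emph{flow} is an integer vector $0\leq f\leq u$ such that $f_e\in\{0,u_e\}$ for every switch, and inflow minus outflow equals the balance at every node that is not free. A switch is \emph{on} if $f_e=u_e$. The classical reduction from capacitated flows to transportation extends to this setting.

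\begin{prp}\label{face}
Consider a switched network that has a flow, and let $G$ be the bipartite graph obtained by subdividing each arc once. There are integer capacities, at most $\max_v\sum_{e\ni v}u_e$, for which the convex hull of the flows is a projection of a face of $\conv(S)$.
\end{prp}

\begin{proof}
Denote by $e$ also the node subdividing the arc $e=(v,v')$, and give it capacity $u_e$. A free node $v$ gets capacity $\sum_{e\ni v}u_e$. Any other node gets its balance plus the sum of the bounds of its outgoing arcs. This number lies between $0$ and $\sum_{e\ni v}u_e$, because a flow exists.

Take the face on which (\ref{cap}) is tight at all nodes except the free ones. Writing $f_e:=x_{ev'}$, we have $x_{ve}=u_e-f_e$, and the tight constraints at the original nodes become the balance equations. Since $u_e>0$, the inequality $y_{ve}+y_{ev'}\geq 1$ is valid on this face. We make it tight for every switch. The vertices of the resulting face are integral points of $S$, so they project to flows. Conversely, each flow lifts to this face by setting $y=1$ exactly where $x>0$.
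\end{proof}

We now build a network for $P_m(C)$. The high digits of the flow leaving a node $i\in I$ will encode $c_i$, while the low digits accumulate one band of the equations given by $H$. The other bands are collected at separate nodes. Encoding several equations in the digits of one number is a familiar device for knapsack polytopes \cite{pokutta}.

Let
$$p:=q|\Lambda|,\qquad L:=p^{\ell m},\qquad U:=p^mL.$$
For a vector or matrix $a$ over $\F$, let $\langle a\rangle$ be the integer whose digits in base $p$ are the entries of $a$, read in a fixed order as elements of $\{0,\ldots,q-1\}$. Adding at most $|\Lambda|$ such integers produces no carry. For a leaf $\lambda$ and a band $v$, let $H^v_\lambda\in\F^\ell$ be the part of column $\lambda$ in band $v$, and put
$$\psi^v_\lambda(a):=\langle H^v_\lambda a^\top\rangle<L\qquad a\in\F^m.$$
For each tree, choose one of the bands it uses as its \emph{home} band.

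A \emph{wire} is an arc of bound $U-1$ that is not a switch. A \emph{source switch} is a switch coming from a new free node, and a \emph{sink switch} is a switch going to a new free node. The network is as follows.
\begin{enumerate}
\item It contains the nodes of $I$ and one node for each band, called its \emph{register}. The leaves have balance $U$. The other nodes of $I$ and the registers have balance $0$.
\item For each leaf $\lambda$ and each $a\in\F^m$, there is a node $(\lambda,a)$ of balance $0$. Let $v_0$ be the home band of the tree of $\lambda$. The node has a switch to $\lambda$ of bound $U+L\langle a\rangle+\psi^{v_0}_\lambda(a)$. For each band $v\neq v_0$ with $\psi^v_\lambda(a)>0$, it has a switch of bound $\psi^v_\lambda(a)$ to register $v$. It also has one source switch, whose bound is the sum of the bounds of its outgoing switches.
\item From each $i\in I$, a directed path of wires leads to the parent of $i$, or to the home register if $i$ is a root. Its inner nodes come in consecutive pairs, one for each $\tau\in\{L,2L,\ldots,U-L\}$. The first node of the pair has balance $\tau$ and a source switch of bound $U$. The second has balance $-\tau$ and a sink switch of bound $U$.
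\item Each register has $p^m$ sink switches of bound $L$ and, for each $0\leq j<\ell m$, a further $|\Lambda|-1$ sink switches of bound $qp^j$.
\end{enumerate}

\begin{prp}\label{instance}
Fix $k$ and $\ell$. For every $m\geq 1$, there is a bipartite instance of treewidth at most $k$, with $O(p^m)$ nodes and capacities $O(p^{(\ell+2)m})$, such that $P_m(C)$ is an affine image of a face of $\conv(S)$.
\end{prp}

\begin{proof}
We first determine the flows of the network. At a node $(\lambda,a)$, the switches are either all on or all off. A leaf must receive between $U$ and $2U-1$ units, and each of its incoming switches has a bound in this range. So exactly one of them is on. Let $c_\lambda\in\F^m$ be the corresponding vector $a$, and put $c_i:=\sum_{\lambda\in\Lambda_i}c_\lambda$ for $i\in I$.

Suppose that $f$ units enter the pair of nodes with threshold $\tau$ along a wire, and let $\sigma,\sigma'\in\{0,1\}$ indicate whether its two switches are on. The next two wires carry $f-\tau+U\sigma$ and $f+U(\sigma-\sigma')$. Both numbers lie in $\{0,\ldots,U-1\}$ if and only if $\sigma=\sigma'=[f<\tau]$. Thus the pair passes on $f$ unchanged and records $[f<\tau]$.

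By induction on the height, the path leaving $i$ transmits
$$f_i=L\sum_{\lambda\in\Lambda_i}\langle c_\lambda\rangle+\sum_{\lambda\in\Lambda_i}\psi^{v_0}_\lambda(c_\lambda),$$
where $v_0$ is the home band of the tree of $i$. The first sum is less than $p^m$ and the second is less than $L$. So $f_i<U$, and the wires impose no restriction on the vectors $c_\lambda$.

Register $v$ receives $jL+\sum_{\lambda\in\Lambda}\psi^v_\lambda(c_\lambda)$ for some integer $0\leq j<p^m$, and the sum is less than $L$. Its sink switches can absorb exactly this amount if and only if every digit of the sum is divisible by $q$. As there are no carries, this means that $\sum_\lambda H^v_\lambda c_\lambda^\top=0$. Hence the matrices $c$ that arise from flows are exactly those in $C^m$.

The vector $c_i$ is obtained by reducing the digits of $\lfloor f_i/L\rfloor$ modulo $q$. Moreover,
$$\big[\lfloor f_i/L\rfloor=j\big]=[f_i<(j+1)L]-[f_i<jL],$$
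and each indicator on the right is either constant or recorded by a switch. So every coordinate $[c_i=a]$ is an affine function of the flow. By Proposition~\ref{face}, $P_m(C)$ is an affine image of a face of $\conv(S)$. The instance has $O(p^m)$ nodes, and its capacities are $O(q^mU)=O(p^{(\ell+2)m})$.

It remains to bound the treewidth. The nodes created for one ternary tree, including the subdividing nodes, form a tree together with the home register. Apart from that register, they have no neighbors outside this tree other than the registers of the $k-1$ other bands it uses. Take a tree decomposition of width $1$ of this tree and add these $k-1$ registers to every bag. For each of the $g$ trees, link one bag containing the home register to a central bag consisting of all $\rho\leq k+1$ registers. The sink switches of the registers only add pendant paths. This gives a tree decomposition of width at most $k$.
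\end{proof}

\begin{prp}\label{mainlower}
Fix $k\geq 1$ and $\varepsilon>0$. For all sufficiently large $B$ and all $n\geq B^\varepsilon$, there is a connected bipartite graph with $n$ nodes, treewidth at most $k$ and integer capacities at most $B$, such that
$$\xc(\conv(S))\geq nB^{\omega_k-\varepsilon}.$$
\end{prp}

\begin{proof}
The number
$$e_\ell:=\frac1{\ell+2}\left(\frac{\ell(\omega_k\ell-1)}{\ell+1}-1\right)$$
tends to $\omega_k$ as $\ell\to\infty$. Fix $\ell$ with $e_\ell>\omega_k-\varepsilon$ and $1/(\ell+2)<\varepsilon$. This fixes $C$, $q$ and $p$. For large $B$, we can choose $m$ with $p^m=\Theta(B^{1/(\ell+2)})$ such that the instance of Proposition~\ref{instance} has capacities at most $B$. It has $n_0=O(p^m)$ nodes, and $n_0\leq B^\varepsilon\leq n$ for large $B$.

Take $t:=\lfloor n/n_0\rfloor=\Omega(n/p^m)$ disjoint copies of this instance. Add isolated nodes to reach $n$ nodes, and connect the components by bridges. The graph remains bipartite and of treewidth at most $k$. Setting $y_e=0$ on the bridges shows that the product of $t$ copies of $P_m(C)$ is an affine image of a face of $\conv(S)$. Since $q>|\Lambda|^\ell$, we have $q\geq p^{\ell/(\ell+1)}$. Propositions~\ref{code} and~\ref{bramble} now give
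$$\xc(\conv(S))=\Omega\big(n\,p^{-m}q^{m(\omega_k\ell-1)}\big)=\Omega(nB^{e_\ell}),$$
which is at least $nB^{\omega_k-\varepsilon}$ for large $B$.
\end{proof}

Note that $n$ may be an arbitrarily small power of $B$ here. So the exponent of $B$ cannot be lowered even at the price of an arbitrary polynomial factor in $n$. The bound also applies to the number of transitions of any dynamic program that yields an extended formulation in the manner of \cite{martin}.

\section{Extended Formulations}\label{upper}

Both of our formulations convexify local relaxations separately and link them by unary variables, as is done node by node in \cite{angulo}. We begin with the underlying principle, which is standard (see \cite{kolman,martin}).

Consider a tree whose nodes and edges we call \emph{steps} and \emph{links}. Each link has a finite set of \emph{states}. Each step has a finite set of \emph{choices}, and a choice specifies a state for every incident link and an output vector in $(x,y)$-space. A selection of one choice per step is \emph{compatible} if the two ends of every link specify the same state. Encode each state by a unit vector, and let $P_t$ be the convex hull of the choices of step $t$, each written as its list of unit vectors followed by its output.

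\begin{prp}\label{glue}
Introduce a vector $z_f$ for each link $f$ and a vector $o_t$ for each step $t$. The system
\begin{equation}\label{system}
(x,y)=\sum_to_t,\qquad \big((z_f)_{f\ni t},\,o_t\big)\in P_t\quad\textrm{for every step } t
\end{equation}
projects onto the convex hull of the total outputs of the compatible selections.
\end{prp}

\begin{proof}
Every compatible selection gives a solution of (\ref{system}). Conversely, a solution gives a probability distribution on the choices of each step $t$, under which the state of link $f$ has distribution $z_f$ and the output has mean $o_t$. Root the tree and sample a choice at the root. Then sample the choice of each child from its distribution, conditioned on the state chosen by its parent. The selection is compatible, and by induction each choice has its prescribed distribution. So the expected total output is $(x,y)$.
\end{proof}

Each $P_t$ can be described with one nonnegative multiplier per choice, or by any other extended formulation.

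\subsection{Graphs of bounded treewidth}

Add a slack variable to each constraint (\ref{cap}). The \emph{elements} are the edges and the $n$ slacks. A set $X$ of elements \emph{meets} a node $v$ if it contains an edge at $v$ or the slack of $v$. The \emph{boundary} of $X$ is the set of nodes met by both $X$ and its complement.

Starting from singletons, we repeatedly merge two sets of elements, called \emph{clusters}, until only one is left. This produces a branch decomposition, as in \cite{cunningham}. A merge of $X_1$ and $X_2$ divides the elements into three parts, namely $X_1$, $X_2$ and the rest. If $\nu_v$ is the number of parts that meet $v$, we define the \emph{cost} of the merge as $\sum_{v\in V}(\nu_v-1)$.

Only nodes in the boundary of $X_1$ or $X_2$ contribute to the cost, and each contributes at most $2$. A node outside the boundary of one of the three parts contributes at most $1$.

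\begin{prp}\label{mainupper}
If $G$ has treewidth at most $k$, where $k\geq 2$, then $\conv(S)$ has an extended formulation of size $O\big(kn(2B+1)^{\omega_k}\big)$.
\end{prp}

\begin{proof}
We first find merges of cost at most $\omega_k$. There are a supergraph $G^+$ of $G$ and an ordering of $V$ in which the later neighbors of each node $v$ in $G^+$ form a clique $N^+(v)$ of size at most $k$. We process the nodes in this order. Processing $v$ means merging all clusters that meet $v$. We maintain two properties: the slack of every unprocessed node is a singleton cluster, and the boundary of every cluster is a clique of $G^+$ consisting of at most $k$ unprocessed nodes. Both hold initially, as $k\geq 2$.

When $v$ is processed, each cluster that meets $v$ either is the slack of $v$ or has $v$ in its boundary. So its boundary lies in $\{v\}\cup N^+(v)$. The boundary of a union is contained in the union of the boundaries. Hence, if $|N^+(v)|<k$, merging in any order costs at most $2k$ per merge.

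If $|N^+(v)|=k$, the boundary of each of these clusters misses some $u\in N^+(v)$. Group the clusters according to such a node $u$, and merge within each group, at cost at most $2k$ per merge. This leaves at most $k$ clusters $X_u$, indexed by distinct nodes $u$, where $u$ is not in the boundary of $X_u$. Add these to a growing cluster one at a time. When $X_u$ is added, $u$ contributes at most $1$, so the cost is at most $2k+1$. The first of these merges costs at most $2k$, because both clusters miss a node and these nodes differ. The last also costs at most $2k$, because the rest no longer meets $v$. For $k\leq 3$ there are at most two such merges, so all costs are at most $\omega_k$.

The resulting cluster has its boundary in $N^+(v)$, so both properties are maintained. After the last node, all boundaries are empty and the remaining merges cost $0$. There are $|E|+n-1\leq(k+1)n$ merges in total.

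We now apply Proposition~\ref{glue} to the binary tree of merges. Its steps are the elements and the merges, and each cluster other than the final one corresponds to a link. A state of a cluster $X$ represents the loads that $X$ places on the nodes. It is a half-integral vector $0\leq\lambda\leq b$ with $\lambda_v=0$ if $X$ does not meet $v$, and $\lambda_v=b_v$ if the complement of $X$ does not meet $v$. In particular, the only state of the final cluster is $b$.

An edge $e$ chooses and outputs a pair $(x_e,y_e)$ that satisfies (\ref{ub})--(\ref{bin}) with $x_e$ half-integral. It places load $x_e$ on both of its ends. A slack chooses any of its states. A merge chooses states $\lambda^1$ of $X_1$ and $\lambda^2$ of $X_2$ whose sum is a state of $X_1\cup X_2$, and passes on this sum. Slacks and merges have output zero. The total outputs of the compatible selections are exactly the half-integral points of $S$, whose convex hull is $\conv(S)$.

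An element has $O(B)$ choices. At a merge, the numbers $\lambda^1_v$, $\lambda^2_v$ and $b_v-\lambda^1_v-\lambda^2_v$ are nonnegative half-integers with sum $b_v$, and they vanish for the parts that do not meet $v$. There are at most $(2B+1)^{\nu_v-1}$ such triples. So a merge has at most $(2B+1)^{\omega_k}$ choices.
\end{proof}

\subsection{Trees}\label{trees}

On a tree, the formulation of \cite{angulo} may spend order $B^2$ variables on each edge. We show that this is needed only where two large subtrees meet.

For integers $0\leq\alpha\leq\beta\leq B$, define the \emph{shift polytope}
$$R_{\alpha\beta}:=\conv\big\{(\mathbf e_\lambda,\mathbf e_{\lambda'}):\ \lambda,\lambda'\in\{0,\ldots,B\},\ \alpha\leq\lambda'-\lambda\leq\beta\big\},$$
where $\mathbf e_\lambda$ denotes a unit vector. It can have order $B^2$ vertices, but it is described by $O(B)$ inequalities. Namely, it consists of the pairs of probability vectors $(z,z')$ whose distribution functions $Z(j):=\sum_{\lambda\leq j}z_\lambda$ and $Z'(j):=\sum_{\lambda\leq j}z'_\lambda$ satisfy
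\begin{equation}\label{shift}
Z(j-\beta)\leq Z'(j)\leq Z(j-\alpha)\qquad 0\leq j\leq 2B.
\end{equation}
These inequalities are clearly valid. For the converse we use the usual quantile coupling. Draw $\theta$ uniformly from $(0,1]$, and let $\lambda$ and $\lambda'$ be the least integers with $Z(\lambda)\geq\theta$ and $Z'(\lambda')\geq\theta$. They have distributions $z$ and $z'$. By (\ref{shift}), we have $Z'(\lambda+\beta)\geq\theta$ and $Z(\lambda'-\alpha)\geq\theta$, so $\alpha\leq\lambda'-\lambda\leq\beta$.

\begin{prp}\label{maintree}
If $G$ is a forest, then $\conv(S)$ has an extended formulation of size $O(nB^2/\log B)$.
\end{prp}

\begin{proof}
The components can be treated separately, so let $G$ be a rooted tree. Put $s:=\lfloor\frac16\log_2B\rfloor$. A node is \emph{big} if it is the root or its subtree has more than $s$ nodes, and \emph{small} otherwise.

We apply Proposition~\ref{glue}. For each big node $v$, we create a path of steps: one for each child of $v$, with the big children first, followed by a closing step. The state between consecutive steps is the load $\lambda\in\{0,\ldots,b_v\}$ that the children handled so far place on $v$. The load before the first step is $0$.

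\emph{Big children.} The step of a big child $u$ chooses and outputs an integer pair $(x_{vu},y_{vu})$ satisfying (\ref{ub})--(\ref{bin}), and adds $x_{vu}$ to the load. It is linked to the closing step of $u$, and the state of this link is $x_{vu}$. The step has $O(B)$ choices if it is the first step of $v$, and $O(B^2)$ choices otherwise.

The big nodes form a rooted subtree of $G$. The number of big children that are not first is one less than the number of leaves of this subtree. Unless the root is the only big node, these leaves have disjoint subtrees in $G$ with more than $s$ nodes each. So at most $n/(s+1)$ of these steps need the bound $O(B^2)$.

\emph{Closing steps.} The closing step of $v$ has output zero. It allows the final load $\lambda$ together with the flow $l$ on the edge to the parent whenever $\lambda+l\leq b_v$. At the root we set $l=0$. In terms of $\lambda$ and $\lambda':=b_v-l$, its polytope is a face of $R_{0B}$, so it has a description of size $O(B)$.

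\emph{Small children.} The step of a small child $u$ handles the whole subtree of $u$. Let $E_u$ consist of the edge $vu$ and the edges of this subtree, so that $|E_u|\leq s$. For $\bar y\in\{0,1\}^{E_u}$, let $Q_{\bar y}$ be the set of $x\in\mathbb R_+^{E_u}$ that vanish where $\bar y$ does and satisfy (\ref{cap}) at the nodes of the subtree. This is an integral polytope with at most $2s$ inequalities, hence with at most $4^s$ nonempty faces.

A \emph{piece} consists of a vector $\bar y$ and a face of $Q_{\bar y}$ that is either a vertex or an edge along which $x_{vu}$ is not constant. There are at most $8^s\leq\sqrt B$ pieces. On a piece, $x_{vu}$ ranges over an interval $[\alpha,\beta]$ with integer ends, and all other coordinates are affine functions of $x_{vu}$.

A choice for the step consists of a piece, an incoming load $\lambda$ and an outgoing load $\lambda'$ with $\alpha\leq\lambda'-\lambda\leq\beta$. It outputs $\bar y$ and the point of the piece with $x_{vu}=\lambda'-\lambda$. For a fixed piece, the output is an affine function of $(\mathbf e_\lambda,\mathbf e_{\lambda'})$. So the convex hull of the choices with this piece is an affine image of a face of $R_{\alpha\beta}$. By Balas's theorem \cite{balas}, the convex hull of a union of $j$ polytopes of extension complexity at most $\sigma$ has extension complexity at most $j(\sigma+1)$. The step therefore has a formulation of size $O(B^{3/2})$.

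Every compatible selection yields a point of $S$. Indeed, (\ref{cap}) is enforced by the closing steps at big nodes and by the pieces at small nodes, and (\ref{ub}) then holds because $x_e=0$ whenever $y_e=0$.

Conversely, let $(x^*,y^*)$ be a vertex of $\conv(S)$, and recall that it is integral. Consider a small child $u$ of a big node $v$, and let $\bar y$ be the restriction of $y^*$ to $E_u$. The restriction of $x^*$ to $E_u$ is a vertex of $Q_{\bar y}\cap\{x_{vu}=x^*_{vu}\}$, since otherwise $x^*$ could be perturbed in two opposite directions within the subtree of $u$. A vertex of this section is a vertex of $Q_{\bar y}$ or lies on an edge of $Q_{\bar y}$ crossing the hyperplane, so it lies on a piece. Hence $(x^*,y^*)$ is the total output of a compatible selection.

Thus (\ref{system}) is an extended formulation of $\conv(S)$. Its size is
$$O\left(nB^{3/2}+\frac{nB^2}{s+1}\right)=O\left(\frac{nB^2}{\log B}\right).\qedhere$$
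\end{proof}

For a star rooted at its center, the same construction with $s=1$ has size $O(nB)$. For general trees, Propositions~\ref{mainlower} and~\ref{maintree} place the worst-case extension complexity between $nB^{2-\varepsilon}$ and $O(nB^2/\log B)$ when $n\geq B^\varepsilon$ and $B$ is large. We do not know the exact subpolynomial factor.

\end{document}
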